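\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\AAA}{\mathcal A}
\newcommand{\HHH}{\mathcal H}
\newcommand{\XXX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mist}{\mathrm{mist}}
\newcommand{\hint}{\mathrm{hint}}
\newcommand{\zmin}{z_{\min}}
\newcommand{\Alg}{\texttt{PricedLeader}}

\title{On the Optimal Overhead of\\ Differentially Private Online Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaplan, Mansour, Moran, Nissim and Stemmer showed that an online learner with mistake bound $d$ can be turned into a challenge differentially private predictor whose mistake bound is quadratic in $d$ and polylogarithmic in the horizon $T$. Sanyal recently removed the dependence on $T$, for oblivious inputs, with a bound that is doubly exponential in $d^2$.

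We give a black-box (but computationally inefficient) transformation with expected mistake bound $O\big(\frac{d}{\eps^2}\log^9\frac{d}{\eps\delta}\big)$. This is nearly linear in $d$ and independent of $T$, and both privacy and accuracy hold against adaptive adversaries. We also construct partial concept classes with mistake bound $d$ on which every private predictor makes $\Omega(d/\eps^2)$ mistakes. Thus, for $\delta\le\eps^2$, the worst-case multiplicative overhead of private online prediction is $1/\eps^2$, up to logarithmic factors that do not involve the horizon.
\end{abstract}

\section{Introduction}

Think of a service that screens messages for fraud. A user submits a message, receives a verdict, and reports whether the verdict was right. The service learns from these reports and is meant to run indefinitely. The verdict given to a user has to depend on her message. What we can ask is that all the other users together learn almost nothing about that message, even if they coordinate and choose their own messages adaptively.

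Kaplan et al.~\cite{KMMNS} formalized this requirement as \emph{challenge differential privacy}, an interactive form of joint differential privacy~\cite{DMNS,KPRRU}; see also~\cite{NNSY}. In this work we determine, up to logarithmic factors, by how much it can increase the number of mistakes in online classification.

\subsection{Private Online Classification}

Let $\HHH$ be a class of functions from a domain $\XXX$ to $\{0,1\}$. We allow partial functions, as in~\cite{AHHM}. A sequence of labeled examples is \emph{realizable} if some $h\in\HHH$ is defined on all of its points and agrees with all of its labels. We write $\AAA(x;S)$ for the prediction of a deterministic learner $\AAA$ on $x$ after seeing the sequence $S$. The learner has \emph{mistake bound} $d$ if it errs at most $d$ times on every realizable sequence. The best mistake bound equals the Littlestone dimension of $\HHH$~\cite{Lit,AHHM}.

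From any such learner, Kaplan et al.\ obtain an $(\eps,\delta)$-challenge-DP algorithm that, with probability $1-\beta$, makes
\begin{equation}\label{eq:old}
\tilde O\Big(\frac{d^2}{\eps^2}\log^2\frac1\delta\,\log^2\frac T\beta\Big)
\end{equation}
mistakes in $T$ rounds. Relative to the non-private bound, this loses a factor of $d$, a factor of $1/\eps^2$, and a factor that grows with $T$.
\begin{center}
\emph{Which of these three losses are forced by privacy?}
\end{center}
We show that only the second one is. Our main result removes the other two simultaneously.

\begin{theorem}\label{thm:main}
Let $\AAA$ have mistake bound $d\ge1$ for $\HHH$, and let $\eps\in(0,1]$ and $\delta,\beta\in(0,\frac12]$. There is an $(\eps,\delta)$-challenge-DP algorithm, which uses $\AAA$ as a black box and is not given the horizon, whose expected number of mistakes on an adaptively chosen realizable sequence of any length is
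\[
O\Big(\frac{d}{\eps^2}\log^9\frac{d}{\eps\delta\beta}\Big).
\]
With probability at least $1-\beta$, the number of mistakes is at most $O(\log\frac1\beta)$ times this bound.
\end{theorem}

If only the expectation matters, take $\beta=\frac12$. The dependence on the Littlestone dimension is optimal up to logarithmic factors for every class, since $\Omega(d)$ mistakes are needed even without privacy. In the generality in which the theorem is stated, so is the dependence on $\eps$.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/250$, $0\le\delta\le\eps^2$ and $d\ge4\log_2(1/\eps)$. There is a finite partial class with mistake bound at most $d$ for which every $(\eps,\delta)$-challenge-DP algorithm makes $\Omega(d/\eps^2)$ expected mistakes on some fixed realizable sequence. This holds even if privacy is required only against non-adaptive adversaries.
\end{theorem}

The restriction on $\delta$ cannot be dropped, because training $\AAA$ on a random $\delta$-fraction of the rounds is $(0,\delta)$-private and makes $O(d/\delta)$ expected mistakes~\cite{DSS}. We do not know whether $1/\eps^2$ is also necessary for \emph{total} binary classes.

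\subsubsection{Construction overview}

Our algorithm, \Alg, attaches a hidden \emph{price} $z_s$ to every stored example $s$. It predicts according to a score $g(z)$, which is the average prediction of a learner trained on a random subset of the stored examples. Example $s$ joins this subset with probability $2e^{-z_s}$, which never exceeds a small number $p$. There are four ingredients.

\begin{enumerate}[itemsep=0pt]
\item \emph{Charging.} By Bessel's inequality, the squared influences of the examples on $g$ sum to $O(p)$, however many examples there are. We raise the prices of the influential ones. Every example adds to the total budget, and every uncertain prediction uses up a bounded amount of it. This is why $p$ need only depend polylogarithmically on $d$.

\item \emph{Hiding the charges.} The charges depend on private data. One example can change the prices of others, which change further prices, and so on. To stop this cascade we charge for the joint influences of \emph{all subsets} of examples, with weights that grow geometrically with the size of the subset. We also add Gaussian noise to the prices, with a covariance built from the same influences. Up to a negligible error, the charges can then pull two executions apart only in directions in which there is enough noise to steer them back together.

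\item \emph{Keeping the progress.} Moving the prices must not undo what has been learned. We arrange the subsampled learner as a perturbed leader whose progress is a convex function of the prices. Mean-zero noise cannot decrease such a function in expectation.

\item \emph{Removing the horizon.} The privacy analysis incurs a tiny error in every uncertain round. A crude fallback learner, trained on about a $\delta$-fraction of the rounds, limits the expected number of such rounds to $\mathrm{poly}(d/\eps\delta\beta)$ on every input, realizable or not. We pay only for the logarithm of this number.
\end{enumerate}

\subsubsection{Comparison with Kaplan et al.\ (2023) and Sanyal (2026)}

Theorem~\ref{thm:main} has the same privacy notion and the same adaptive accuracy guarantee as~\eqref{eq:old}. It replaces $d^2$ by $d$ and eliminates $T$, at the cost of a higher power of the remaining logarithm. The transformation of~\cite{KMMNS} preserves computational efficiency and ours does not: it runs $\AAA$ on all subsequences of the stored examples. Whether our bound can be attained efficiently is left open.

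Cohen et al.~\cite{CLNSS} gave a horizon-independent bound of $O(\eps^{-2}\log^2\frac1\delta)$ for point functions. Sanyal~\cite{San} obtained $2^{2^{O(d^2)}}\eps^{-2}\log^2\frac{2}{\eps\delta}$ for every total class of Littlestone dimension $d$, for oblivious inputs and non-adaptive joint privacy. Theorem~\ref{thm:main} makes the dependence on $d$ nearly linear, and it covers adaptive adversaries and partial classes. Sanyal also uses the subsampled learner of~\cite{DSS}, in order to turn a high-probability mistake bound into a bound in expectation. Here it serves the privacy analysis.

\subsection{Additional Related Work}

Golowich and Livni~\cite{GL} introduced the stricter model in which a whole hypothesis is released in each round. Against oblivious adversaries in that model, Lyu~\cite{Lyu} obtains $\tilde O(d^{9.5}\eps^{-1}\log T\log\frac1\delta)$ mistakes for total classes, and Asi et al.~\cite{AFKT} obtain $\tilde O(\eps^{-1}\log^{1.5}|\HHH|)$ for finite total classes, suppressing logarithms in $T$ and $1/\delta$. Some growth with $T$ is unavoidable there~\cite{CLNSS,San}.

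Several of our tools come from earlier work. Retiring individual records according to their use appears in~\cite{KMS,FZ}. The influences we use are rescaled biased Fourier coefficients~\cite{OD}, and the stability of subsample averages is studied in~\cite{SBW}. Bounding a divergence by steering one process towards another through its noise is the method of asymptotic coupling~\cite{Hai} and of privacy amplification by iteration~\cite{FMTT,AC}. We also use amplification by subsampling~\cite{KLNRS}, exponentially perturbed leaders~\cite{KV}, and weighted votes of learners indexed by subsets of rounds~\cite{LW,BPS}. The lower bound is a fingerprinting argument~\cite{Tar,BUV,SU} with one-time pads as in~\cite{HU}. Its class is a multi-level relative of the graph classes of Moran, Shlimovich and Yan~\cite{MSY}, in which one example determines the labels of all the others.

\section{Preliminaries}

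\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max\{x,0\}$. A set of rounds is identified with the sequence of its examples, in order of arrival. Two distributions $P,Q$ are \emph{$(\eps,\delta)$-close} if $P(O)\le e^\eps Q(O)+\delta$ and $Q(O)\le e^\eps P(O)+\delta$ for every event $O$.

\paragraph{Challenge differential privacy.}
We use the stronger variant of the definition, in which labels may depend on predictions.

\begin{definition}[\cite{KMMNS}]
Consider the following game with a secret bit $b$. In each of $T$ rounds an adversary submits a point $x_t$, sees the algorithm's prediction $\hat y_t$, and submits a label $y_t$. In at most one round of its choice, the \emph{challenge}, it instead submits two points, each with a rule that maps the prediction to a label. The algorithm then interacts with the $b$th point and rule, and the adversary sees nothing. The algorithm is \emph{$(\eps,\delta)$-challenge-DP} if, for every $T$ and every adversary, the adversary's views for $b=0$ and $b=1$ are $(\eps,\delta)$-close.
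\end{definition}

The inputs in this game need not be realizable. For non-adaptive adversaries the definition is joint differential privacy: if two fixed sequences differ only in round $s$, then the predictions outside round $s$ are $(\eps,\delta)$-close.

\paragraph{A Gaussian estimate.}
If $W$ is a standard Gaussian vector, $c$ is a vector and $\|M\|_F^2\le\frac14$, then
\begin{equation}\label{eq:gauss}
\E\exp\big(\langle c,W\rangle+\|MW\|^2\big)\le\exp\big(\|c\|^2+2\|M\|_F^2\big).
\end{equation}
Indeed, after diagonalizing $M^\top M$, a coordinate with eigenvalue $x\le\frac14$ contributes the factor $(1-2x)^{-1/2}e^{c_i^2/(2-4x)}\le e^{2x+c_i^2}$.

\paragraph{Parameters.}
In Sections~\ref{sec:prices} and~\ref{sec:alg} we use
\begin{gather*}
L=\Big\lceil C_0\ln\frac{d}{\eps\delta\beta}\Big\rceil,\qquad
\rho=\frac\eps4,\qquad K=\frac{10^8L^9}{\rho},\qquad p=\frac1{800K},\\
\sigma^2=\frac1{200L},\qquad \kappa=\frac1{100L^3},\qquad \eta=e^{-L/2},\qquad
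\zmin=\ln\frac2p,\qquad a=\zmin+1 .
\end{gather*}
Here $C_0$ is a sufficiently large absolute constant. We may therefore assume that $L$ exceeds any given absolute constant, and that
\begin{equation}\label{eq:large}
\frac{d}{\rho p\delta\beta}\le e^{L/100}.
\end{equation}

\section{Charging Examples for Their Influence}\label{sec:prices}

This section defines the price update and proves the property on which privacy rests. It does not involve learning.

Fix a finite set $I$ and a function $f:2^I\to[0,1]$. Given prices $z\in[\zmin,\infty]^I$, let $S\subseteq I$ contain each $s$ independently with probability $q_s=2e^{-z_s}\le p$. For $B\subseteq I$ define the \emph{influence}
\[
g_B(z)=\E\Big[f(S)\prod_{s\in B}\frac{\one[s\in S]-q_s}{1-q_s}\Big],
\]
and let $g=g_\emptyset=\E f(S)$. The function $g$ is multilinear in $q$, and $g_B=\big(\prod_{s\in B}q_s\frac{\partial}{\partial q_s}\big)g$. Consequently
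\begin{equation}\label{eq:deriv}
\frac{\partial g_B}{\partial z_s}=-g_{B\cup\{s\}}\qquad\text{for all }s\in I,\text{ including }s\in B.
\end{equation}
Define a vector of charges $\lambda(z)\in\R^I$ and a matrix $\Gamma(z)\in\R^{I\times2^I}$ by
\[
\lambda_s=\sum_{B\ni s}K^{|B|}g_B^2,\qquad\qquad
\Gamma_{s,B}=\one[s\notin B]\;\sigma\sqrt{\frac{K^{|B|+1}}{|B|+1}}\;g_{B\cup\{s\}} .
\]
For $W\in\R^{2^I}$, the \emph{price update with noise $W$} is
\begin{equation}\label{eq:update}
z\ \leftarrow\ \max\{z+\lambda(z)+\Gamma(z)W,\ \zmin\},
\end{equation}
where the maximum is coordinatewise.

If $z_s=\infty$, then $g_B=0$ for all $B\ni s$, and the other influences are those of the restriction of $f$ to subsets of $I\setminus\{s\}$. So an example with infinite price behaves exactly as if it were absent.

\begin{lemma}\label{lem:basic}
For every $z\in[\zmin,\infty]^I$ the following hold.
\begin{enumerate}[itemsep=0pt]
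\item $\sum_sg_{\{s\}}^2\le2p$, and $\sum_{|B|\ge k}|B|K^{|B|}g_B^2\le k\,400^{-k}$ for every integer $k\ge1$.
\item $\|\lambda\|_1\le\frac1{400}$, and $\sum_B\Gamma_{s,B}^2\le\sigma^2\lambda_s$ for every $s$. In particular $\|\Gamma\|_F\le\frac1{20}$.
\item Changing one price from $a+L$ to $\infty$ changes each of $g$, $\lambda$ and $\Gamma$ by at most $e^{-L}$, in absolute value, Euclidean norm and Frobenius norm respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
The products in the definition of $g_B$ are orthogonal, with second moments $\prod_{s\in B}\frac{q_s}{1-q_s}\le(2p)^{|B|}$. Bessel's inequality gives $\sum_B(2p)^{-|B|}g_B^2\le1$. Item 1 follows because $2pK=1/400$. Item 2 follows from the definitions and the case $k=1$.

For item 3, let $z^0,z,z^\infty$ have the price in question equal to $\zmin$, $a+L$ and $\infty$. Since $g_B$ is affine in the corresponding probability,
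\[
g_B(z)-g_B(z^\infty)=e^{-L-1}\big(g_B(z^0)-g_B(z^\infty)\big).
\]
This proves the claim for $g$ and $\Gamma$, which are linear in the influences. By Cauchy--Schwarz and item~1,
\[
\|\lambda(z)-\lambda(z^\infty)\|_1\le\sum_B|B|K^{|B|}\,|g_B(z)-g_B(z^\infty)|\,|g_B(z)+g_B(z^\infty)|\le e^{-L-1}/100.\qedhere
\]
\end{proof}

We will compare an execution that holds a distinguished example $*\in I$ with one that does not. To measure their distance, we treat the missing example as if it had a large finite price.

\begin{definition}\label{def:pair}
Let $z$ be a finite price vector, and let $z'$ be finite except that $z'_*=\infty$. Let $\bar z$ be $z'$ with coordinate $*$ replaced by $a+L$. The \emph{gap} of the pair $(z,z')$ is $\Delta=\bar z-z$. We also write
\[
\mu=\lambda(z')-\lambda(z),\qquad H=\Gamma(z')-\Gamma(z),\qquad w=\Gamma(z')^\top\Delta,\qquad u=-\kappa w .
\]
\end{definition}

The vector $u$ is the shift that we will apply to the noise of the second execution. The next lemma says that the contraction produced by the charges and this shift controls every difference between the two executions.

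\begin{lemma}\label{lem:key}
If $\|\Delta\|\le2L$, then there is a number $R\ge\kappa\|w\|^2$ such that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\langle\Delta,\mu\rangle-\kappa\|w\|^2\le-0.99R+\eta$;
\item $\|\mu\|^2\le R/100+\eta$;
\item $\|H\|_F^2\le\sigma^2R+\eta$;
\item $640L^4\,(g(z')-g(z))^2\le\frac\rho2\min\{1,R/L\}+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove the inequalities with $\bar z$ in place of $z'$. Consider the segment $z(\tau)=z+\tau\Delta$ for $\tau\in[0,1]$, and denote derivatives in $\tau$ by a dot. Put $\Delta(B)=\sum_{s\in B}\Delta_s$ and $r_B=\sum_{s\notin B}\Delta_sg_{B\cup\{s\}}$. By~\eqref{eq:deriv} and the definition of $\Gamma$,
\begin{equation}\label{eq:dot}
\dot g_B=-\Delta(B)g_B-r_B,\qquad\qquad
\|\Gamma^\top\Delta\|^2=\sigma^2\sum_B\frac{K^{|B|+1}}{|B|+1}\,r_B^2 .
\end{equation}
Define
\[
D=\int_0^1\sum_{B\ne\emptyset}K^{|B|}\dot g_B^2\,d\tau,\qquad
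J=\int_0^1\|\Gamma(z(\tau))^\top\Delta\|^2d\tau,\qquad
\bar R=D+\kappa\|\Gamma(\bar z)^\top\Delta\|^2 .
\]

\emph{Item (c).} Each $g_B$ occurs in exactly $|B|$ entries of $\Gamma$. Hence for all $\tau,\tau'\in[0,1]$,
\[
\|\Gamma(z(\tau))-\Gamma(z(\tau'))\|_F^2=\sigma^2\sum_{B\ne\emptyset}K^{|B|}\big(g_B(z(\tau))-g_B(z(\tau'))\big)^2\le\sigma^2D .
\]
This gives (c), and also
\begin{equation}\label{eq:J}
J\le2\|\Gamma(\bar z)^\top\Delta\|^2+8L^2\sigma^2D\le2\bar R/\kappa .
\end{equation}

\emph{Item (b).} We have $\dot\lambda=2\sum_{B\neq\emptyset}K^{|B|}g_B\dot g_B\one_B$, where the indicator vector $\one_B$ has norm $\sqrt{|B|}$. By Cauchy--Schwarz, $\|\dot\lambda\|^2\le4\|\lambda\|_1\sum_{B\ne\emptyset}K^{|B|}\dot g_B^2$. Thus $\|\lambda(\bar z)-\lambda(z)\|^2\le D/100$.

\emph{Item (a).} By~\eqref{eq:dot}, $2\Delta(B)g_B\dot g_B=-2\dot g_B^2-2r_B\dot g_B\le-\dot g_B^2+r_B^2$. Therefore
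\[
\langle\Delta,\dot\lambda\rangle\le-\sum_{B\ne\emptyset}K^{|B|}\dot g_B^2+\sum_{B\ne\emptyset}K^{|B|}r_B^2 .
\]
In the last sum, the sets with $|B|<L$ contribute at most $\frac{L}{\sigma^2K}\|\Gamma^\top\Delta\|^2$, again by~\eqref{eq:dot}. By Cauchy--Schwarz and Lemma~\ref{lem:basic}, the remaining sets contribute at most
$\|\Delta\|^2\sum_{|B|>L}|B|K^{|B|}g_B^2\le e^{-L}$.
Integrating and using~\eqref{eq:J},
\[
\langle\Delta,\lambda(\bar z)-\lambda(z)\rangle\le-D+\frac{2L}{\kappa\sigma^2K}\bar R+e^{-L}\le-D+0.01\bar R+e^{-L}.
\]

\emph{Item (d).} We have $\dot g=-r_\emptyset$. The term $B=\emptyset$ in~\eqref{eq:dot}, together with~\eqref{eq:J}, gives
\[
(g(\bar z)-g(z))^2\le\frac{J}{\sigma^2K}\le\frac{4\cdot10^4L^4}{K}\bar R .
\]
Lemma~\ref{lem:basic} also gives $r_\emptyset^2\le2p\|\Delta\|^2$, so $(g(\bar z)-g(z))^2\le8pL^2$. After multiplication by $640L^4$, these two bounds are at most $\rho\bar R/(2L)$ and $\rho/2$.

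Finally, set $R=D+\kappa\|w\|^2$. By items 2 and 3 of Lemma~\ref{lem:basic}, passing from $(\bar z,\bar R)$ to $(z',R)$ changes each side of each inequality by $O(L^4e^{-L})$. This is absorbed by $\eta$.
\end{proof}

If $W$ is a standard Gaussian vector, then the log-density of $W+u$ relative to a standard Gaussian, evaluated at $W+u$, is $\langle u,W\rangle+\|u\|^2/2$. We now show that the decrease in the gap pays for this privacy loss, with $R/L$ left over.

\begin{lemma}\label{lem:step}
Suppose that $\|\Delta\|\le2L$, and let $R$ be as in Lemma~\ref{lem:key}. Update $z$ with standard Gaussian noise $W$, update $z'$ with noise $W+u$, and let $\Delta^+$ be the new gap. For every $j\in[0,3L]$,
\[
\E\exp\Big(j\big(\langle u,W\rangle+\tfrac12\|u\|^2\big)+\frac{\|\Delta^+\|^2-\|\Delta\|^2}{L}\Big)\le\exp\Big(-\frac RL+50\eta\Big).
\]
\end{lemma}

\begin{proof}
Let $m=\Delta+\mu+\Gamma(z')u$. Coordinate $*$ of $\lambda(z')$ and row $*$ of $\Gamma(z')$ vanish, and taking a maximum with $\zmin$ does not increase distances. Hence $\|\Delta^+\|\le\|m+HW\|$. We have $\|u\|^2\le\kappa R$, so by (a) and (b),
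\[
\|m\|^2\le\|\Delta\|^2+2\langle\Delta,\mu\rangle-2\kappa\|w\|^2+2\|\mu\|^2+2\|\Gamma(z')u\|^2\le\|\Delta\|^2-1.5R+4\eta .
\]
In particular $\|m\|^2\le5L^2$. Apply~\eqref{eq:gauss} with $c=ju+\frac2LH^\top m$ and $M=H/\sqrt L$, noting that $\|H\|_F\le\frac1{10}$ and $\|c\|^2\le18L^2\kappa R+40\|H\|_F^2$. By (c), the logarithm of the expectation is at most
\[
\frac{-1.5R+4\eta}{L}+20L^2\kappa R+42\|H\|_F^2\le(-1.5+0.2+0.21)\frac RL+46\eta.\qedhere
\]
\end{proof}

\section{Online Classification under Challenge Differential Privacy}\label{sec:alg}

We first specify the function $f$ to which Section~\ref{sec:prices} is applied. For a set of past rounds $A$, let $\mist(A)$ be the minimum of $d+1$ and the number of mistakes of $\AAA$ when run on $A$. Call $A$ \emph{exhausted} if $\mist(A)=d+1$. On a realizable input no set is exhausted. Define
\[
\Psi(S)=-\ln\Big(2^{-|S|}\sum_{A\subseteq S}2^{-\mist(A)}\Big).
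\]
Then $0\le\Psi(S)\le2d$. Discarding the terms with $s\in A$ shows that
\begin{equation}\label{eq:lip}
\Psi(S\cup\{s\})\le\Psi(S)+\ln2 .
\end{equation}

Fix a set $I$ of stored rounds, a query $x$ and a \emph{fallback label} $\bar y$. A set $A\subseteq I$ votes $\bar y$ if it is exhausted, and votes $\AAA(x;A)$ otherwise. Let $v(S)$ be the average vote of the subsets $A\subseteq S$, with weights proportional to $2^{-\mist(A)}$. Let $(E_s)$ be independent exponential random variables of mean 1, and put
\begin{equation}\label{eq:f}
f(S)=\E\ v\Big(\operatorname*{argmax}_{S'\subseteq S}\Big[\Psi(S')+\sum_{s\in S'}(E_s-\ln2)\Big]\Big).
\end{equation}
The maximizer is almost surely unique. Note that $f(S)$ depends only on $x$, on $\bar y$ and on the examples in $S$. The variables $E_s$ serve only to define expectations, and the algorithm does not sample them. The purpose of this definition is the following identity.

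\begin{lemma}\label{lem:leader}
For $z\in[\zmin,\infty)^I$, let $S^*(z)$ maximize $\Psi(S)+\sum_{s\in S}(E_s-z_s)$ over $S\subseteq I$. Then $g(z)=\E\,v(S^*(z))$, and $\Pr[s\in S^*(z)]\le p$ for every $s$.
\end{lemma}

\begin{proof}
The set $S=\{s:E_s-z_s>-\ln2\}$ contains each $s$ independently with probability $q_s$. By~\eqref{eq:lip}, almost surely $S^*(z)\subseteq S$. By memorylessness, given $S$, the variables $E_s-z_s$ for $s\in S$ are independent and distributed as $E_s-\ln2$. So $\E[v(S^*(z))\mid S]=f(S)$.
\end{proof}

\subsection{Algorithm \Alg}

Scores are converted to probabilities by a truncated logistic function:
\[
\phi(\gamma)=\begin{cases}
0&\gamma\le1/4,\\
\big(1+e^{-4L(\gamma-1/2)}\big)^{-1}&1/4<\gamma<3/4,\\
1&\gamma\ge3/4.
\end{cases}
\]

\begin{algorithm}[ht]
\caption{\Alg}
\textbf{State:} A set $I$ of stored rounds with prices $z\in[\zmin,\infty)^I$, and a set $I_0$ of rounds for the fallback learner. Both sets are initially empty.

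\smallskip
In each round $t=1,2,\dots$
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item Receive $x_t$ and let $\bar y_t=\AAA(x_t;I_0)$.
\item Define $f$ by~\eqref{eq:f} from $I$, $x_t$ and $\bar y_t$. Compute $\gamma_t=g(z)$, $\lambda(z)$ and $\Gamma(z)$.
\item Draw two independent bits $\hat y_t,\check y_t$, each with mean $\phi(\gamma_t)$. Output $\hat y_t$ and receive $y_t$.
\item Toss a \emph{storage coin} with heads probability $\rho$. On heads:
\begin{enumerate}[topsep=0pt,itemsep=0pt]
\item If $\hat y_t\ne\check y_t$, apply the price update~\eqref{eq:update} with fresh standard Gaussian noise.
\item Add $t$ to $I$, with price $z_t=a$.
\end{enumerate}
\item Toss a \emph{fallback coin} with heads probability $\delta/2$. On heads, if $\bar y_t\ne y_t$, add $t$ to $I_0$.
\item If $|I_0|>d$, \emph{halt}: freeze the state and predict $0$ in all later rounds.
\end{enumerate}
\end{algorithm}

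When run on $I_0$, the learner $\AAA$ errs on every example. So the algorithm never halts on a realizable input.

Both the privacy proof and the mistake bound use the following potentials. For $z\in\R^I$, let
\begin{gather*}
V(z)=\E\max_{S\subseteq I}\Big[\Psi(S)+\sum_{s\in S}(E_s-z_s)\Big],\qquad
U(z)=V(z)-\sum_{s\in I}\E(E_s-z_s)_+,\\
\Phi(z)=\sum_{s\in I}\Big(e^{L(a-z_s)}-1+L(z_s-a)\Big).
\end{gather*}
Then $V$ is convex, $0\le U\le2d$, and $\Phi\ge0$. Initially $U=\Phi=0$. The potential $U$ measures progress, and $\Phi$ pays for the truncation at $\zmin$.

Let $\err_t=|\gamma_t-y_t|$. Call round $t$ \emph{exceptional} if $\bar y_t\ne y_t$ and some subset of $I$ is exhausted at the start of the round. After halting, we set $\err_t=0$ and no round is exceptional.

\begin{lemma}\label{lem:progress}
Condition on the execution up to the end of Step 3 of round $t$. The expected increase of $U-e^{-L}\Phi$ in this round is at least
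\[
\frac{\rho p}{40}\big(\err_t-2\cdot\one[t\text{ is exceptional}]\big),
\]
and the expected increase of $\Phi$ is at most $L\,\err_t$.
\end{lemma}

\begin{proof}
The potentials change only if the storage coin is heads, so assume that it is. The quantities $\lambda$ and $\Gamma$ are already fixed and do not affect the new coordinate. We may therefore analyze Step 4(b) before Step 4(a).

\emph{Adding the example.} This does not change $\Phi$. Let $\omega(S)$ be the weighted fraction of the sets $A\subseteq S$ that are not exhausted and have $\AAA(x_t;A)\ne y_t$. Appending $t$ halves the weights of exactly these sets. Hence $e^{-\Psi(S\cup\{t\})}=e^{-\Psi(S)}(1-\omega(S)/4)$. In the new maximization, consider only the candidates $S^*$ and $S^*\cup\{t\}$, where $S^*$ is the old maximizer. Since $\E(c+E_t-a)_+=e^{c-a}$ for $c\le a$, the potential $U$ increases by at least
\[
e^{-a}\,\E\Big[\frac1{1-\omega(S^*)/4}-1\Big]\ge\frac{p}{22}\,\E\,\omega(S^*)\ge0 .
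\]
If the round is not exceptional, then $\omega(S)=|v(S)-y_t|$, and so $\E\,\omega(S^*)=\err_t$ by Lemma~\ref{lem:leader}.

\emph{Updating the prices.} Let $\tilde z=z+\lambda+\Gamma W$. By convexity and Lemma~\ref{lem:leader},
\[
\E V(\tilde z)\ge V(z+\lambda)\ge V(z)-p\|\lambda\|_1 .
\]
The increment $\tilde z_s-z_s$ is Gaussian, with mean $\lambda_s$ and variance at most $\sigma^2\lambda_s$. It follows that $\E e^{-k\tilde z_s}\le e^{-kz_s}$ for $k\in\{1,L\}$. Moreover, $\E(E_s-x)_+\le e^{-x}$ for all real $x$, with equality for $x\ge0$. Therefore
\[
\E U(\tilde z)\ge U(z)-p/400,\qquad \E\Phi(\tilde z)\le\Phi(z)+L/400 .
\]
Raising a coordinate from $\zmin-c$ to $\zmin$ decreases $U$ by at most $c$, and decreases $\Phi$ by at least $L(e^L-1)c\ge e^Lc$. So the truncation does not increase $\Phi$ and does not decrease $U-e^{-L}\Phi$. Since $Le^{-L}\le p$, an update decreases $U-e^{-L}\Phi$ by at most $p/200$ in expectation.

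An update requires $\hat y_t\ne\check y_t$, hence $\gamma_t\in(\frac14,\frac34)$ and $\err_t\ge\frac14$. This proves the claim about $\Phi$. On heads, the net expected gain is at least $(\frac1{22}-\frac1{50})p\,\err_t\ge\frac p{40}\err_t$ in a non-exceptional round, and at least $-p/200$ in an exceptional one.
\end{proof}

Each exceptional round enters $I_0$ with probability $\delta/2$, and $|I_0|\le d+1$. So the expected number of exceptional rounds is at most $4d/\delta$. Summing Lemma~\ref{lem:progress} over the rounds and using~\eqref{eq:large}, we get that on \emph{every} adaptively chosen input, realizable or not,
\begin{equation}\label{eq:total}
\E\sum_t\err_t\le\frac{80d}{\rho p}+\frac{8d}\delta\le e^{L/50}.
\end{equation}

We can now prove privacy.

\begin{theorem}\label{thm:privacy}
Algorithm \Alg\ is $(\eps,\delta)$-challenge-DP.
\end{theorem}

\begin{proof}
By conditioning on its coins, we may assume that the adversary is deterministic. By appending a round if needed, we may assume that it always poses a challenge. Denote the challenge round by $*$. We regard the two coins as tossed in every round, even after halting. Those of round $*$ are independent of everything that precedes them.

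Let $M_b$ be the distribution of the view with secret bit $b$. Let $P_b$ be its distribution given that, in round $*$, the storage coin is heads and the fallback coin is tails. Let $Q$ be its distribution given that both are tails. In the latter case round $*$ leaves the state unchanged, so $Q$ does not depend on $b$. We will show that for each $b$ and each event $O$,
\begin{equation}\label{eq:goal}
P_b(O)\le e\cdot Q(O)+\delta/2 .
\end{equation}
This suffices. Indeed, it gives $M_b(O)\le(1-\frac\delta2)(1+(e-1)\rho)Q(O)+\delta$, while $M_{1-b}(O)\ge(1-\frac\delta2)(1-\rho)Q(O)$, and $\frac{1+(e-1)\rho}{1-\rho}\le e^{4\rho}=e^\eps$.

\paragraph{The coupling.}
Run the game up to round $*$, and then split the algorithm into two copies. (If it has already halted, the copies behave identically, so suppose that it has not.) The first copy processes round $*$ as in $P_b$. The second skips it as in $Q$. We add $*$ to the second copy's set $I$ with price $\infty$, which does not affect its behavior. Let $z,z'$ be the two price vectors, and let $\Delta$ be their gap. At the end of round $*$ we have $\|\Delta\|^2\le L^2+\|\lambda+\Gamma W\|^2$. By~\eqref{eq:gauss} and Markov's inequality, this exceeds $2L^2$ with probability at most $e^{-L}$. If it does, we declare failure.

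In later rounds, the first copy plays honestly against the adversary, so the view has distribution $P_b$. The second copy is given the same examples, the same bits $\hat y_t,\check y_t$ and the same coins. When the first copy updates its prices with noise $W$, the second uses $W+u$, with $u$ as in Definition~\ref{def:pair}. The copies thus always share $I$, $I_0$ and $f$, and they halt together.

The \emph{record} consists of the bits, the coins and the vectors $W+u$ of the rounds after $*$. Condition on the execution through round $*$. By induction on the rounds, the record then determines the states of both copies and the view. An honest run of the second copy also generates a record, from which its view is obtained by the same map. Let $\Lambda$ be the running log-likelihood ratio of the record in the coupling, relative to this honest run. If the two scores in a round are $\gamma=g(z)$ and $\gamma'=g(z')$, then each bit adds to $\Lambda$ the log-ratio of its probabilities under the means $\phi(\gamma)$ and $\phi(\gamma')$. Each price update adds $\langle u,W\rangle+\|u\|^2/2$.

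Call a round before halting \emph{uncertain} if $\gamma\in(\frac18,\frac78)$. An uncertain round is \emph{interior} if both $\gamma$ and $\gamma'$ lie in $(\frac14,\frac34)$, and is a \emph{boundary} round otherwise. Let $N=\lceil e^{L/4}\rceil$. We stop the coupling and declare failure as soon as one of the following happens:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item at the end of a round, $\|\Delta\|>2L$ or $\Lambda>1$;
\item the $N$th uncertain round after $*$ ends;
\item in a boundary round, one of the two bits differs from the bit nearest to $\gamma$.
\end{enumerate}
After a failure the first copy continues alone. Records without failure have likelihood ratio at most $e$. Averaging over the execution through round $*$ gives $P_b(O)\le e\cdot Q(O)+\Pr[\text{failure}]$. It remains to bound the probability of failure.

\paragraph{One round.}
For $j\in\{0,3L\}$ let $Z_j=\exp(j\Lambda+\|\Delta\|^2/L)$, and set $Z_j=0$ if (iii) occurs. We claim that, up to the stopping time, an uncertain round multiplies $Z_j$ by at most $e^{51\eta}$ in conditional expectation, and the other rounds leave it unchanged.

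Storing a new example at price $a$ in both copies does not change $\|\Delta\|$. So only the bits and the price update matter, and these do not depend on $y_t$. Put $\xi=4L(\gamma-\gamma')$. By Lemma~\ref{lem:key}(d),
\begin{equation}\label{eq:xi}
40L^2\xi^2\le\tfrac\rho2\min\{1,R/L\}+\eta\le\rho\big(1-e^{-R/L}\big)+\eta .
\end{equation}
The middle expression is at most $\frac14$, so $|\xi|\le\frac1{12L}$ and $j|\xi|\le\frac14$.

If the round is not uncertain, then $\phi(\gamma)=\phi(\gamma')\in\{0,1\}$. There is no update and $\Lambda$ does not change.

In a boundary round, both copies give probability at most $e^{-L+|\xi|}\le2e^{-L}$ to the bit farther from $\gamma$. So (iii) occurs with probability at most $4e^{-L}$. If it does not occur, there is no update and $\Lambda$ increases by at most $8e^{-L}$. The claim follows.

In an interior round, let $\theta=4L(\gamma-\frac12)$, $\chi(x)=\ln(1+e^x)$ and $\nu=\chi''(\theta)=\phi(\gamma)(1-\phi(\gamma))$. A bit $o$ contributes $\Lambda_1=o\xi-\chi(\theta)+\chi(\theta-\xi)$ to $\Lambda$, and $|\Lambda_1|\le|\xi|$. Since $\chi''(x)\le e^{|x-\theta|}\nu$, Taylor's theorem gives
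\[
\ln\E e^{j\Lambda_1}=\big[\chi(\theta+j\xi)-\chi(\theta)\big]+j\big[\chi(\theta-\xi)-\chi(\theta)\big]\le(j^2+j)\xi^2\nu\le10L^2\xi^2\nu .
\]
The total contribution $\Lambda_2$ of the two bits therefore satisfies
\[
\E e^{j\Lambda_2}\le1+40L^2\xi^2\nu,\qquad
\E\big[e^{j\Lambda_2}\one[\hat y_t\ne\check y_t]\big]\ge2\nu e^{-1/2}\ge\nu .
\]
When the bits differ, an update takes place with probability $\rho$, and Lemma~\ref{lem:step} applies to it. By~\eqref{eq:xi}, the expected factor by which $Z_j$ changes is at most
\[
e^{50\eta}\Big(1+40L^2\xi^2\nu-\rho\nu\big(1-e^{-R/L}\big)\Big)\le e^{51\eta}.
\]
This proves the claim.

\paragraph{The probability of failure.}
Let $n$ count the uncertain rounds since round $*$. By the claim, the stopped process $Z_je^{-51\eta n}$ is a nonnegative supermartingale. It starts at a value of at most $e^{2L}$, and $51\eta N\le1$. Event (i) implies $Z_0>e^{4L}$ or $Z_{3L}>e^{3L}$. By the maximal inequality for nonnegative supermartingales, its probability is at most $2e^{1-L}$.

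Every uncertain round has $\err_t\ge\frac18$, and the first copy is an honest execution conditioned on an event of probability at least $\rho/2$. By~\eqref{eq:total} and Markov's inequality, (ii) has probability at most $16e^{L/50}/(\rho N)\le e^{-L/8}$. Event (iii) has probability at most $4Ne^{-L}$. Including the failure in round $*$, the total is at most $e^{-L/10}\le\delta/2$. This proves~\eqref{eq:goal}.
\end{proof}

We turn to the number of mistakes. Since $1/(\rho p)=O(L^9/\eps^2)$, the next theorem completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:utility}
On an adaptively chosen realizable sequence of any length $T$, algorithm \Alg\ makes at most $320d/(\rho p)$ mistakes in expectation. With probability at least $1-\beta$, it makes at most $\lceil640d/(\rho p)\rceil\cdot\lceil\log_2(2/\beta)\rceil$ mistakes.
\end{theorem}

\begin{proof}
The algorithm does not halt, and no round is exceptional. By the definition of $\phi$, a mistake in round $t$ implies $\err_t\ge\frac14$. Lemma~\ref{lem:progress} gives $\E\sum_t\err_t\le80d/(\rho p)$, and the first claim follows.

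Let $M=\lceil640d/(\rho p)\rceil$, and let $\pi_i$ be the probability of making at least $iM$ mistakes. Let $\tau_i$ be the round of the $(iM)$th mistake, with $\tau_0=0$, and with $\tau_i=T$ if there is no such mistake. Summing Lemma~\ref{lem:progress} over the rounds after the stopping time $\tau_i$ gives
\[
\frac{\rho p}{160}M\pi_{i+1}\le2d\,\pi_i+e^{-L}\,\E\Phi_{\tau_i},
\]
where $\Phi_{\tau_i}$ is the value of $\Phi$ at the end of round $\tau_i$. By the second part of the lemma and~\eqref{eq:total}, $\E\Phi_{\tau_i}\le Le^{L/50}$. Hence $\pi_{i+1}\le\pi_i/2+e^{-L/2}$, and so $\pi_i\le2^{-i}+2e^{-L/2}$. For $i=\lceil\log_2(2/\beta)\rceil$ this is at most $\beta$.
\end{proof}

\section{A Matching Lower Bound}

We now prove Theorem~\ref{thm:lower}. In this section labels are $\pm1$. Every example has a hidden level, and every pair of examples determines a hint about the label of the second. Hints from the same level or a higher one are correct. We show that a private algorithm needs about $1/\eps^2$ examples of a level before it can rely on their hints, and we move to the next level before it has that many.

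\paragraph{The class.}
Let $n=\lfloor(250\eps)^{-2}\rfloor$, $k=\lceil\log_2(8n)\rceil$ and $T=(d-k)n$. The assumptions of the theorem give $n\ge1$ and $k\le2\log_2(1/\eps)\le d/2$. Let $\XXX=[T]\times\{\pm1\}^T\times\{\pm1\}^T$. For $x=(s,\alpha,\alpha')$ and $\tilde x=(t,\tilde\alpha,\tilde\alpha')$, define
\[
\hint(x,\tilde x)=\alpha(t)\,\tilde\alpha'(s).
\]
A partial function $h$ belongs to $\HHH$ if the points on which it is defined can be assigned levels in $[d]$ so that $\hint(x,\tilde x)=h(\tilde x)$ whenever $x\ne\tilde x$ and the level of $x$ is at least that of $\tilde x$.

Consider the learner that predicts $+1$ until its first mistake, and afterwards remembers the last example $(x,y)$ on which it erred. It predicts $y$ on $x$, and $\hint(x,\tilde x)$ on any other point $\tilde x$. On a realizable sequence the levels of its mistakes strictly increase, so it has mistake bound $d$.

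\paragraph{The input distribution.}
Split the rounds into $d-k$ phases of length $n$. For each round $t$ of phase $i$, independently draw a uniform label $y_t$, a uniform angle $\theta_t\in[0,\pi/2]$, and a level $\ell_t$. The level equals $i+r$ with probability $p_r$, where $p_r=2^{-r-1}$ for $0\le r<k$ and $p_k=2^{-k}$. Given all of these, draw independent signs $\zeta_{st}$ for $s<t$, with
\[
\E\zeta_{st}=\begin{cases}1&\ell_s\ge\ell_t,\\ \sin\theta_t&\ell_s=\ell_t-1,\\ 0&\ell_s<\ell_t-1.\end{cases}
\]
Let $x_t=(t,\alpha_t,\alpha'_t)$. The entries $\alpha_t(s),\alpha'_t(s)$ with $s\ge t$ are fresh uniform signs. For $s<t$, set
\[
\alpha'_t(s)=y_t\,\zeta_{st}\,\alpha_s(t),\qquad\alpha_t(s)=y_s\,\alpha'_s(t).
\]
Then $\hint(x_s,x_t)=y_t\zeta_{st}$ and $\hint(x_t,x_s)=y_s$ for $s<t$, so the sequence is realizable.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an algorithm that is $(\eps,\delta)$-private against non-adaptive adversaries, and fix a phase $i$. For $0\le r\le k$, define
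\[
F_r(\theta)=\frac1n\sum_{t\text{ in phase }i}\E\big[\hat y_ty_t\mid\ell_t=i+r,\ \theta_t=\theta\big].
\]
We will show that $F_r(\theta)\le\frac14$ for all $r$ and $\theta$. Then every phase has at least $3n/8$ expected mistakes. The total is at least $3(d-k)n/8=\Omega(d/\eps^2)$, and some fixed sequence attains this.

The conditions $(\ell_t,\theta_t)=(i+r,0)$ and $(\ell_t,\theta_t)=(i+r+1,\pi/2)$ induce the same distribution on the first $t$ examples. Next, suppose that $(\ell_t,\theta_t)=(i+k,0)$. Unless an earlier round of phase $i$ has level $i+k$, all the signs $\zeta_{st}$ are uniform, and $y_t$ is independent of what the algorithm sees before predicting. Therefore
\begin{equation}\label{eq:chain}
F_r(0)=F_{r+1}(\pi/2)\quad\text{for }r<k,\qquad\qquad F_k(0)\le n2^{-k}\le\tfrac18 .
\end{equation}

We now fix $r$ and $\theta$ and bound $F_r(\theta)-F_r(0)$. Let $\xi_{st}=(\zeta_{st}-\sin\theta_t)/\cos\theta_t$. When $\ell_s=\ell_t-1$, this variable has mean 0 and variance 1. It is also the derivative in $\theta_t$ of $\ln\frac{1+\zeta_{st}\sin\theta_t}{2}$, the log-probability of $\zeta_{st}$. For a round $s$ in the first $i$ phases, let $\mathcal T_s$ be the set of rounds $t>s$ of phase $i$ with $\ell_t=i+r$ and $\theta_t\le\theta$, and let
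\[
X_s=\one[\ell_s=i+r-1]\sum_{t\in\mathcal T_s}\hat y_ty_t\,\xi_{st}.
\]
Differentiating $F_r$ and integrating the derivative over $[0,\theta]$ gives
\begin{equation}\label{eq:finger}
\sum_s\E X_s=\frac2\pi\,np_r\big(F_r(\theta)-F_r(0)\big).
\end{equation}

Fix $s$ and condition on $\ell_s=i+r-1$. Define $X'_s$ like $X_s$, but using the predictions made when example $s$ is replaced by a fixed dummy example. In the modified input, the sign $\zeta_{st}$ for $t>s$ appears only multiplied by the uniform sign $\alpha_s(t)$, which appears nowhere else. So, given all labels, levels and angles, the modified predictions are independent of $(\zeta_{st})_{t>s}$. It follows that $\E X'_s=0$ and $\E(X'_s)^2=\E|\mathcal T_s|\le np_r$.

Now fix all the randomness of the input. Then $X_s$ and $X'_s$ are the same function of the predictions outside round $s$, on two inputs that differ only in round $s$. This function is bounded in absolute value by $B_s=\sum_{t\in\mathcal T_s}|\xi_{st}|$. Applying privacy to its positive and negative parts gives
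\[
\E X_s\le\E X'_s+(e^\eps-1)\,\E|X'_s|+2\delta B_s,
\]
where the expectations are over the algorithm's coins. Averaging over the input,
\[
\E[X_s\mid\ell_s=i+r-1]\le2\eps\sqrt{np_r}+2\delta np_r .
\]
The expected number of rounds of level $i+r-1$ in the first $i$ phases is at most $n\sum_{r'\ge\max\{r-1,0\}}p_{r'}\le n2^{1-r}$. Since $p_r\ge2^{-r-1}$, equation~\eqref{eq:finger} yields
\[
F_r(\theta)-F_r(0)\le\pi2^{1-r}\Big(\eps\sqrt{n/p_r}+\delta n\Big)\le2\sqrt2\,\pi\,\eps\sqrt n\;2^{-r/2}+2\pi\,\delta n\,2^{-r}.
\]
The sum of the right-hand side over all $r\ge0$ is at most $31\eps\sqrt n+13\delta n\le\frac18$. Finally, by~\eqref{eq:chain},
\[
F_r(\theta)=\big[F_r(\theta)-F_r(0)\big]+\sum_{r'=r+1}^k\big[F_{r'}(\pi/2)-F_{r'}(0)\big]+F_k(0)\le\tfrac14.\qedhere
\]
\end{proof}

\end{document}
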